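# Iterative Firm Thresholding without Convexity or Damping

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fornasier and Rauhut proved linear convergence of the firm thresholded Landweber iteration under a convexity condition which, for ill-posed problems, forces a damping of all coefficients. We remove this condition. We assume only that the operator has norm less than one, that the thresholds are bounded away from zero, and that the thresholding step itself is a convex problem. For one channel, the iteration then always converges strongly and linearly to a stationary point, even if the functional is neither convex nor coercive. For several channels, it converges strongly if and only if it is bounded, which holds for instance for compact operators. Boundedness can fail: with two or more channels, any $\ell_q$ coupling and a sufficiently large shape parameter, the undamped iteration escapes to infinity for a suitable injective operator.

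**Key words:** linear inverse problems, joint sparsity, firm thresholding, minimax concave penalty, non-coercive functionals, linear convergence

**AMS subject classifications:** 65J22, 65K10, 90C26, 47J25

## 1 Introduction

Sparse solutions of an operator equation $Tu=g$ are often computed by alternating a Landweber step with a thresholding of the coefficients. For soft thresholding, Daubechies, Defrise and De Mol [8] proved strong convergence in $\ell_2$. Bredies and Lorenz [6] obtained a linear rate under an injectivity or non-degeneracy condition, and Garrigos, Rosasco and Villa [13] removed that condition. Soft thresholding, however, shrinks large coefficients as well. The firm thresholding rule of Gao and Bruce [12] avoids this bias and remains continuous. Its penalty is known in statistics as the minimax concave penalty [20].

Fornasier and Rauhut [9] extended firm thresholding to data with $M$ channels and analyzed the resulting iteration in $\ell_2$. Their main theorem gives linear convergence when the parameters make the functional strongly convex. In the borderline convex case they obtain weak convergence. If $T^*T$ is not boundedly invertible, both results need a quadratic damping term, which brings the bias back.

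Later work relaxes these requirements in several ways. Bayram [3] allows larger steps in finite dimension, still for a convex total cost. Voronin and Woerdeman [18] study a variant in which the penalty changes with the sparsity of the iterate. In finite dimension, bounded iterates converge without convexity by the theory of Attouch, Bolte and Svaiter [2], and for one channel the exponent computed by Li and Pong [16] gives a linear rate. The Hilbert space version of this theory [11] presupposes a strong accumulation point. Non-convex problems in $\ell_2$ are treated by Fornasier and Ward [10] and by Bredies, Lorenz and Reiterer [7]. As in the analysis of hard thresholding [4], their thresholding functions have a jump, which no coefficient can cross once the steps are small.

Undamped firm thresholding in $\ell_2$ falls outside these results. The rule has no jump, so new coefficients may enter the support at arbitrarily late times. Its scalar penalty is bounded, so descent of the functional does not bound the iterates. The same lack of growth excludes this penalty from the regularization theory in [14].

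Our main result is that, for one channel, neither convexity nor damping is needed. Suppose that $\|T\|<1$, the thresholds are bounded away from zero, and the thresholding step is a convex problem. Then the iteration converges strongly and linearly for all data and all initial points. To our knowledge this is the first counterpart of the theorem in [13] for undamped firm thresholding. Without convexity the limit is only claimed to be stationary, and the rate depends on the data and the initial point. The new ingredient is an a priori estimate which tests the current iterate against the optimality conditions at the earlier times when its coefficients entered the support.

For several channels, under the same assumptions, we prove that bounded iterates converge strongly. We then show that the unconditional theorem is false as soon as $M\ge2$. In our example at most seven coefficient vectors are non-zero at any time, but this group travels through the index set forever and its norm tends to infinity.

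Section 2 fixes the setting and collects basic estimates. Section 3 proves the convergence theorems and also settles strong convergence in the borderline case left open in [9]. Section 4 constructs the divergent example. One computation is deferred to the Appendix.

## 2 Setting

### 2.1 Some notation

Let $\Lambda$ be countable, $\ell_2=\ell_2(\Lambda,\mathbb R^M)$, $\mathcal H$ a real Hilbert space, $T:\ell_2\to\mathcal H$ bounded and linear, and $g\in\mathcal H$. Norms without a subscript are Hilbert space or operator norms. The support of $u$ is $\{\lambda:u_\lambda\ne0\}$, and $u|_P$ is obtained from $u$ by setting the entries outside $P\subset\Lambda$ to zero. We write $s_{\min}=\min\operatorname{Sp}(T^*T)$.

For $q\in[1,\infty]$ let $q'$ be the dual exponent and $\kappa_q=M^{\max\{2/q-1,0\}}$. On $\mathbb R^M$ we then have $\|x\|_q^2\le\kappa_q\|x\|_2^2$ and $\|\xi\|_2^2\le\kappa_q\|\xi\|_{q'}^2$.

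### 2.2 The functional and its thresholding operator

Given $\rho_\lambda>0$, $\theta_\lambda>0$ and $\omega_\lambda\ge0$, put

$$p_\lambda(t)=\min_{v\ge0}\{vt+\theta_\lambda(\rho_\lambda-v)^2\}=\theta_\lambda\rho_\lambda^2-\theta_\lambda\Big(\rho_\lambda-\frac t{2\theta_\lambda}\Big)_+^2,\qquad \phi_\lambda(x)=\omega_\lambda\|x\|_2^2+p_\lambda(\|x\|_q).$$

Minimizing the functional $J(u,v)$ of [9] over the weights $v$ leaves

$$F(u)=\|Tu-g\|^2+\sum_{\lambda\in\Lambda}\phi_\lambda(u_\lambda).$$

The thresholding operator is $H_\lambda(z)=\arg\min_x\{\|x-z\|_2^2+\phi_\lambda(x)\}$. Throughout the paper we assume

$$\|T\|<1,\qquad 4\theta_\lambda(1+\omega_\lambda)\ge\kappa_q\quad\text{for all }\lambda. \tag{2.1}$$

The second condition does not involve $T$. It makes the problem defining $H_\lambda$ convex, and strongly convex if the inequality is strict. For $M=1$ and $\omega_\lambda=0$ it admits every firm thresholding rule ($\theta_\lambda>1/4$) and hard thresholding ($\theta_\lambda=1/4$).

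Define

$$A_\lambda(x)=\omega_\lambda x+\tfrac12p_\lambda'(\|x\|_q)\,\partial\|\cdot\|_q(x).$$

This set-valued map has a closed graph. We call $u$ *stationary* if $(T^*(g-Tu))_\lambda\in A_\lambda(u_\lambda)$ for all $\lambda$.

**Lemma 2.1.**

(a) *If $\eta\in A_\lambda(x)$, then $\eta^\ell x^\ell\ge0$ for $\ell=1,\dots,M$, and for all $x'$*
$$\phi_\lambda(x')\ge\phi_\lambda(x)+2\langle\eta,x'-x\rangle-\|x'-x\|_2^2.$$

(b) *We have $x\in H_\lambda(z)$ if and only if $z-x\in A_\lambda(x)$. In that case each $x^\ell$ lies between $0$ and $z^\ell$.*

(c) *If $\|z\|_{q'}<\rho_\lambda/2$, then $H_\lambda(z)=\{0\}$.*

*Proof.* We drop the index. The function $p$ is nondecreasing on $\mathbb R$ and $p(t)+t^2/(4\theta)$ is convex. Hence

$$p(\|x\|_q)+\frac{\kappa_q}{4\theta}\|x\|_2^2=\max_{\|\xi\|_{q'}\le1}\Big\{p(\langle\xi,x\rangle)+\frac{\kappa_q}{4\theta}\|x\|_2^2\Big\} \tag{2.2}$$

is a maximum of convex functions. By (2.1), $\phi+\|\cdot\|_2^2$ is convex. The chain rule for directional derivatives shows that its subdifferential at $x$ is $2A(x)+2x$. This gives the second inequality in (a) and the equivalence in (b).

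Setting one coordinate to zero does not increase $\|x\|_q$, so $\xi^\ell x^\ell\ge0$ for $\xi\in\partial\|\cdot\|_q(x)$. This gives the rest of (a) and (b). Finally, $p(t)\ge\rho t-t^2/(4\theta)$ and (2.1) imply

$$\|x-z\|_2^2+\phi(x)\ge\|z\|_2^2+(\rho-2\|z\|_{q'})\|x\|_q,$$

which proves (c). ∎

### 2.3 The algorithm

Starting from $u^{(0)}\in\ell_2$, the iteration of [9] is

$$r^{(n)}=g-Tu^{(n)},\qquad f^{(n)}=u^{(n)}+T^*r^{(n)},\qquad u^{(n+1)}_\lambda\in H_\lambda(f^{(n)}_\lambda). \tag{2.3}$$

If $H_\lambda$ has several values, any of them may be chosen. By Lemma 2.1(b) the iterates lie in $\ell_2$, and the fixed points are the stationary points.

For $q\in\{1,2,\infty\}$, Fornasier and Rauhut prove weak convergence to a minimizer if

$$\inf_\lambda4\theta_\lambda(s_{\min}+\omega_\lambda)\ge\kappa_q,\qquad s_{\min}+\inf_\lambda\omega_\lambda>0. \tag{2.4}$$

They prove strong, linear convergence if the first inequality is strict [9, Theorems 4.7 and 4.3]. We shall replace (2.4) by the hypothesis customary for soft thresholding [8, 13],

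$$\rho_*:=\inf_\lambda\rho_\lambda>0. \tag{2.5}$$

For $n\ge1$ set

$$\delta_n=\|u^{(n)}-u^{(n-1)}\|,\qquad \eta^{(n)}=f^{(n-1)}-u^{(n)},\qquad \zeta^{(n)}=(I-T^*T)(u^{(n-1)}-u^{(n)}).$$

Then

$$\eta^{(n)}=T^*r^{(n)}+\zeta^{(n)},\qquad \eta^{(n)}_\lambda\in A_\lambda(u^{(n)}_\lambda),\qquad\|\zeta^{(n)}\|\le\delta_n. \tag{2.6}$$

Lemma 2.1(a) and convexity of the discrepancy give

$$F(u')\ge F(u^{(n)})+2\langle\zeta^{(n)},u'-u^{(n)}\rangle-\|u'-u^{(n)}\|^2,\qquad u'\in\ell_2. \tag{2.7}$$

If $F$ is convex, the last term can be omitted: apply (2.7) along the segment from $u^{(n)}$ to $u'$ and let the step tend to zero. In particular, stationary points of a convex $F$ are minimizers.

**Lemma 2.2.** *We have $F(u^{(1)})<\infty$ and*

$$F(u^{(n+1)})+(1-\|T\|^2)\delta_{n+1}^2\le F(u^{(n)}). \tag{2.8}$$

*Consequently $\delta_n\to0$, every strong accumulation point is stationary, and some $R\ge1$ bounds $\|r^{(n)}\|$, $\|Tu^{(n)}\|$ and $\|\eta^{(n)}\|$ for all $n\ge1$. Under (2.5) there is also $K$ with $\#\operatorname{supp}u^{(n)}\le K$ for all $n\ge1$.*

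*Proof.* Comparison with $x=0$ in the definition of $H_\lambda$ gives $\sum_\lambda\phi_\lambda(u^{(1)}_\lambda)\le\|f^{(0)}\|^2$. As in [8, 9], $u^{(n+1)}$ minimizes the surrogate functional $F(u)+\|u-u^{(n)}\|^2-\|T(u-u^{(n)})\|^2$. This gives (2.8). Its stated consequences follow from $F\ge0$, (2.6) and closedness of the graph of $A_\lambda$.

For the last claim, suppose $t=\|u^{(n)}_\lambda\|_q>0$. Taking the inner product of $\eta^{(n)}_\lambda$ with $u^{(n)}_\lambda$ shows that

$$\sqrt M\,\|\eta^{(n)}_\lambda\|_2\ge\omega_\lambda t+\tfrac12p'_\lambda(t).$$

The right side is at least $\rho_*/8$ if $t\le\theta_\lambda\rho_\lambda$, and also if $t>\theta_\lambda\rho_\lambda$ and $\theta_\lambda\omega_\lambda\ge1/8$. In the remaining case (2.1) gives $\theta_\lambda\ge1/8$, so $p_\lambda(t)\ge\frac34\theta_\lambda\rho_\lambda^2\ge\frac3{32}\rho_*^2$. In every case

$$\|\eta^{(n)}_\lambda\|_2^2+\phi_\lambda(u^{(n)}_\lambda)\ge\frac{\rho_*^2}{64M}.$$

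The left sides sum to at most $R^2+F(u^{(1)})$. ∎

## 3 Convergence of the Iterative Algorithm

We now state the convergence results.

**Theorem 3.1.** *Let $M=1$ and assume (2.1) and (2.5). For every $g$ and every $u^{(0)}\in\ell_2$, the iterates $u^{(n)}$, $n\ge1$, are supported in a common finite set and converge strongly to a stationary point $u^*$. Moreover,*

$$\|u^{(n)}-u^*\|\le C\gamma^n \tag{3.1}$$

*for some $C>0$ and $\gamma\in(0,1)$, which may depend on the sequence.*

The theorem includes $\omega=0$ together with $s_{\min}=0$. The operator need not be compact or injective.

**Theorem 3.2.** *Let $M\ge1$ and $q\in[1,\infty]$, and assume (2.1) and (2.5). The following are equivalent.*

(i) *The sequence $(u^{(n)})$ is bounded.*

(ii) *The iterates $u^{(n)}$, $n\ge1$, are supported in a common finite set.*

(iii) *We have $\sum_n\delta_n<\infty$, and $u^{(n)}$ converges strongly to a stationary point.*

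*If they hold and $q\in\{1,\infty\}$, then (3.1) holds. They hold for all $g$ and $u^{(0)}$ if $T$ is compact, or if $\rho_\lambda\to\infty$, or if $s_{\min}+\inf_\lambda\omega_\lambda>0$.*

REMARK: Without damping, (2.5) is necessary for Theorem 3.1 to hold for all $T$ and $g$. Let $M=1$, $\omega=0$ and $\rho_*=0$. Choose distinct indices $\lambda_k$ with $\rho_{\lambda_k}\le4^{-k}$, $k\ge1$, and put $(Tu)_k=2^{-k}u_{\lambda_k}$ and $g_k=2^{-k}$. A stationary point would satisfy $|1-u_{\lambda_k}|\le1/2$ for all $k$. Hence there is none in $\ell_2$.

The proofs proceed in three steps, and (2.5) is assumed in all of them.

### 3.1 An a priori bound in the monochannel case

Let $M=1$. Call an index $\lambda$ *persistent* if $u^{(n)}_\lambda$ is non-zero and of constant sign for all large $n$. By Lemma 2.2 the set $P$ of persistent indices has at most $K$ elements. The next lemma is our substitute for coercivity.

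**Lemma 3.3.** *If $M=1$, the sequence $(u^{(n)}|_{\Lambda\setminus P})$ is bounded.*

*Proof.* Let $\mathcal C$ be the cone of vectors supported in $P$ whose entries are zero or have the eventual signs of the iterates. There is a constant $C_P$ such that

$$\text{for each }a\in\mathcal C\text{ there is }\tilde a\in\mathcal C\text{ with }T\tilde a=Ta\text{ and }\|\tilde a\|\le C_P\|Ta\|. \tag{3.2}$$

Indeed, $Ta$ is a nonnegative combination of the signed columns of $T$ indexed by $P$. By Carathéodory's theorem for cones, it is a nonnegative combination of a linearly independent subfamily. There are only finitely many such subfamilies.

Put $C_1=(1+4R/\rho_*)^K/R$, and choose $0<\varepsilon\le\rho_*/4$ with $\varepsilon C_1(1+C_P)\le1/2$. Choose $N\ge1$ such that, for all $m\ge N$, we have $\delta_m\le\varepsilon$ and the persistent entries have their eventual signs. Each of the finitely many non-persistent entries in $\operatorname{supp}u^{(N)}$ later vanishes or changes sign. Choose $N'>N$ such that all of them have done so by time $N'$.

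Fix $n\ge N'$, and write $a=u^{(n)}|_P$ and $b=u^{(n)}|_{\Lambda\setminus P}$. With $\tilde a$ from (3.2), put $y=\tilde a+b$. Then

$$Ty=Tu^{(n)},\qquad\|y\|\le C_PR+(1+C_P)\|b\|. \tag{3.3}$$

For $\lambda\in\operatorname{supp}b$, let its *entry time* be the smallest $m\ge N$ such that $u^{(m)}_\lambda,\dots,u^{(n)}_\lambda$ are non-zero and have the same sign. The choice of $N'$ gives $m>N$. Therefore $u^{(m-1)}_\lambda u^{(m)}_\lambda\le0$, and so $|u^{(m)}_\lambda|\le\delta_m$. Lemma 2.1(c) gives $|f^{(m-1)}_\lambda|\ge\rho_*/2$, whence

$$|\eta^{(m)}_\lambda|\ge\rho_*/2-\delta_m\ge\rho_*/4. \tag{3.4}$$

Enumerate $\operatorname{supp}b=\{\lambda_1,\dots,\lambda_k\}$, $k\le K$, so that the entry times satisfy $m_1\ge\dots\ge m_k$. Put $\Sigma_i=\sum_{j\le i}|b_{\lambda_j}|$, with $\Sigma_0=0$.

At time $m_i$, the entries indexed by $P\cup\{\lambda_i,\dots,\lambda_k\}$ already have the signs they have at time $n$. By Lemma 2.1(a), they contribute nonnegative terms to $\langle\eta^{(m_i)},y\rangle$. We estimate the term with index $\lambda_i$ by (3.4), and the terms with indices $\lambda_1,\dots,\lambda_{i-1}$ by $\|\eta^{(m_i)}\|\le R$. With (2.6) and (3.3) this gives

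$$\frac{\rho_*}4|b_{\lambda_i}|-R\Sigma_{i-1}\le\langle\eta^{(m_i)},y\rangle=\langle r^{(m_i)},Tu^{(n)}\rangle+\langle\zeta^{(m_i)},y\rangle\le R^2+\varepsilon\|y\|.$$

Thus $\Sigma_i\le(1+4R/\rho_*)\Sigma_{i-1}+(4/\rho_*)(R^2+\varepsilon\|y\|)$. Solving this recursion and using (3.3), we obtain

$$\|b\|\le\Sigma_k\le C_1(R^2+\varepsilon\|y\|)\le C_1(R^2+\varepsilon C_PR)+\tfrac12\|b\|.$$

This bounds $\|b\|$ independently of $n\ge N'$. ∎

### 3.2 Localization of the supports

From now on $M$ is arbitrary. Lemma 2.2 controls the size of the supports but not their position. We control the position through compactness of the residuals, testing with the escaping part of the iterate as in the verification of a Palais–Smale condition.

**Lemma 3.4.** *If $(u^{(n)}|_{\Lambda\setminus P})$ is bounded for some finite set $P$, then $\{r^{(n)}\}$ is relatively compact in $\mathcal H$.*

*Proof.* The vectors $T(u^{(n)}|_P)$ are bounded. Since $P$ is finite, they have bounded preimages supported in $P$. Hence there is a bounded sequence $y^{(n)}$ with $Ty^{(n)}=Tu^{(n)}$ that agrees with $u^{(n)}$ outside $P$.

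Given any subsequence, pass to a further one along which $y^{(n)}\rightharpoonup y$. By Lemma 2.2, $y$ has at most $K$ non-zero entries outside $P$. Thus $S=P\cup\operatorname{supp}y$ is finite. We have $y^{(n)}|_S\to y$ strongly, while $h^{(n)}:=u^{(n)}|_{\Lambda\setminus S}\rightharpoonup0$.

Lemma 2.1(a) gives $\langle\eta^{(n)},h^{(n)}\rangle\ge0$. By (2.6), it follows that $\langle r^{(n)},Th^{(n)}\rangle\ge-\delta_n\|h^{(n)}\|$. Since $r^{(n)}=g-T(y^{(n)}|_S)-Th^{(n)}$, we conclude

$$\|Th^{(n)}\|^2\le\langle g-T(y^{(n)}|_S),Th^{(n)}\rangle+\delta_n\|h^{(n)}\|\longrightarrow0.$$

Hence $r^{(n)}\to g-Ty$ along the subsequence. ∎

**Lemma 3.5.** *If $\{T^*r^{(n)}\}$ is relatively compact, or if $\rho_\lambda\to\infty$, then the iterates $u^{(n)}$, $n\ge1$, are supported in a common finite set.*

*Proof.* In either case there is a finite set $S$ such that $\|(T^*r^{(n)})_\lambda\|_{q'}<\rho_\lambda/2$ for all $n\ge1$ and $\lambda\notin S$. In the first case we use that compact subsets of $\ell_2$ have uniformly small tails, and in the second that $\|T^*r^{(n)}\|\le R$. By Lemma 2.1(c) and induction, all supports lie in $S\cup\operatorname{supp}u^{(1)}$. ∎

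### 3.3 Convergence of localized iterates

The last step is finite-dimensional and uses known methods: the error bound argument of Luo and Tseng [17], and the Kurdyka–Łojasiewicz argument of [2]. We give the details because the iterates are not yet known to be bounded. Two published facts are needed.

**(H)** If a finite system $Ax\le b$ is feasible, then $\operatorname{dist}(x,\{x':Ax'\le b\})\le C_A\|(Ax-b)_+\|$ for all $x$ [15].

**(KL)** Let $G:\mathbb R^d\to\mathbb R$ be continuous and definable in the real exponential field, which is o-minimal [19]. For each $\bar x$ there are $\epsilon>0$ and a continuous concave function $\varphi$ on $[0,\epsilon)$, with $\varphi(0)=0$, $\varphi\in C^1(0,\epsilon)$ and $\varphi'>0$, such that

$$\varphi'(G(x)-G(\bar x))\,\|\xi\|\ge1$$

whenever $x$ is near $\bar x$, $0<G(x)-G(\bar x)<\epsilon$, and $\xi$ is a Fréchet subgradient of $G$ at $x$. See [5] and [1, Theorem 4.1].

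For a fixed level of $G$, one function $\varphi$ serves on any given compact set. To see this, cover the part of the level set in that compact set by finitely many neighborhoods, add the corresponding functions, and decrease $\epsilon$.

**Lemma 3.6.** *Suppose that the iterates $u^{(n)}$, $n\ge1$, are supported in a finite set $\Lambda_0$. Then $\sum_n\delta_n<\infty$. If $q\in\{1,\infty\}$, then $\delta_n$ decays geometrically.*

*Proof.* Let $E$ be the space of vectors supported in $\Lambda_0$. Put $F_\infty=\lim F(u^{(n)})$ and $\Delta_n=F(u^{(n)})-F_\infty$. If some $\Delta_n$ vanishes, the sequence is eventually constant by (2.8). So assume $\Delta_n>0$ for all $n$.

*The case $q\in\{1,\infty\}$.* Here $\|x\|_q=\max_i\langle\xi_i,x\rangle$ for finitely many vectors $\xi_i$. The relation $\eta\in A_\lambda(x)$ means that, for some nonempty set $I$ of indices attaining this maximum,

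$$\eta=\omega_\lambda x+\tfrac12\sum_{i\in I}c_i\xi_i,\qquad c_i\ge0,\qquad\sum_{i\in I}c_i=p'_\lambda(\|x\|_q).$$

Since $p'_\lambda$ is piecewise affine and projections of polyhedra are polyhedra, the set

$$\mathcal G=\{(u,\zeta)\in E\times E:\ \zeta_\lambda+(T^*(g-Tu))_\lambda\in A_\lambda(u_\lambda)\text{ for }\lambda\in\Lambda_0\}$$

is a finite union of closed convex polyhedra. It contains the pairs $(u^{(n)},\zeta^{(n)}|_{\Lambda_0})$. Inequality (2.7) holds for every pair in $\mathcal G$ and every $u'\in E$.

Let $\mathcal G_1$ be one of these polyhedra that contains our pairs for infinitely many $n$. Its projection to the second factor is closed and therefore contains $0$. Thus $Z=\{u:(u,0)\in\mathcal G_1\}$ is nonempty and convex. On $Z$, (2.7) gives $|F(u)-F(u')|\le\|u-u'\|^2$, so $F$ has a constant value $F_Z$ there.

By (H), $\operatorname{dist}(u,Z)\le C\|\zeta\|$ for $(u,\zeta)\in\mathcal G_1$. Applying (2.7) at $u$ and at its nearest point in $Z$ gives $|F(u)-F_Z|\le C'\|\zeta\|^2$. In particular $F_Z=F_\infty$. As there are finitely many polyhedra, for all large $n$ we get

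$$\Delta_n\le C''\delta_n^2\le\frac{C''}{1-\|T\|^2}(\Delta_{n-1}-\Delta_n).$$

Thus $\Delta_n$ decays geometrically, and so does $\delta_n$ by (2.8).

*General $q$.* For $I\subset\Lambda_0$, let $F_I:E\to\mathbb R$ be obtained from $F$ by replacing $p_\lambda$ with the constant $\theta_\lambda\rho_\lambda^2$ for $\lambda\in I$. This function is continuous and definable in the real exponential field. It is invariant under translations by the kernel $N_I$ of the nonnegative quadratic form

$$Q_I(u)=\|Tu\|^2+\sum_{\lambda\in\Lambda_0}\omega_\lambda\|u_\lambda\|_2^2+\sum_{\lambda\in\Lambda_0\setminus I}\|u_\lambda\|_2^2.$$

Let $I_n=\{\lambda:\|u^{(n)}_\lambda\|_q>2\theta_\lambda\rho_\lambda\}$, and let $\tilde u^{(n)}$ be the orthogonal projection of $u^{(n)}$ onto the complement of $N_{I_n}$ in $E$. The numbers $Q_{I_n}(u^{(n)})$ are bounded, so the vectors $\tilde u^{(n)}$ are bounded. Near $u^{(n)}$ we have $F=F_{I_n}$ on $E$. By (2.7) and translation invariance, $2\zeta^{(n)}|_{\Lambda_0}$ is a Fréchet subgradient of $F_{I_n}$ at $\tilde u^{(n)}$, and $F_{I_n}(\tilde u^{(n)})=F(u^{(n)})$.

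Apply (KL) at the level $F_\infty$ to the finitely many $F_I$, and add the resulting functions. We obtain $2\varphi'(\Delta_n)\delta_n\ge1$ for large $n$. Concavity and (2.8) then give

$$\varphi(\Delta_n)-\varphi(\Delta_{n+1})\ge(1-\|T\|^2)\frac{\delta_{n+1}^2}{2\delta_n}\ge\frac{1-\|T\|^2}2(2\delta_{n+1}-\delta_n).$$

Summation proves $\sum_n\delta_n<\infty$. ∎

*Proof of Theorem 3.1.* Apply Lemmas 3.3, 3.4, 3.5 and 3.6 in this order. For $M=1$ we may take $q=1$. The limit is stationary by Lemma 2.2. ∎

*Proof of Theorem 3.2.* Lemmas 3.4 and 3.5 with $P=\emptyset$ show that (i) implies (ii). Lemmas 3.6 and 2.2 show that (ii) implies (iii), with the stated rate. Clearly (iii) implies (i).

If $T$ is compact or $\rho_\lambda\to\infty$, Lemma 3.5 gives (ii) directly. Under the last condition, (i) follows from $(s_{\min}+\inf_\lambda\omega_\lambda)\|u^{(n)}\|^2\le R^2+F(u^{(1)})$. ∎

### 3.4 The borderline convex case

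Under (2.4), no lower bound on the thresholds is needed. The following observation answers the question of strong convergence left open in [9, Section 4.2].

**Proposition 3.7.** *Let $q\in\{1,2,\infty\}$ and $\|T\|<1$, and assume (2.4). Then $u^{(n)}$ converges strongly to a minimizer of $F$.*

*Proof.* By [9, Theorem 4.7], $u^{(n)}$ converges weakly to a minimizer $u^*$. By (2.2) and (2.4), $F$ is convex. Hence (2.7) gives $F(u^{(n)})\le F(u^*)+2\delta_n\|u^{(n)}-u^*\|$, and $F(u^{(n)})\to F(u^*)$.

Put $\mu=s_{\min}+\inf_\lambda\omega_\lambda>0$. The functional $F-\mu\|\cdot\|^2$ is the sum of a continuous convex quadratic and a series of nonnegative continuous functions of single entries. It is therefore weakly lower semicontinuous. It follows that $\limsup\|u^{(n)}\|\le\|u^*\|$, which together with weak convergence gives strong convergence. ∎

## 4 On Divergence in the Multichannel Case

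The restriction to one channel in Theorem 3.1 cannot be removed.

**Theorem 4.1.** *There is an absolute constant $\theta_0\ge2$ with the following property. Let $\Lambda$ be infinite, $M\ge2$ and $q\in[1,\infty]$. Let $\omega_\lambda=0$, $\rho_\lambda=\rho>0$ and $\theta_\lambda=\theta\ge\theta_0\kappa_q$ for all $\lambda$. Then there are an injective operator $T$ with $\|T\|<1$, data $g$ and a finitely supported $u^{(0)}$ such that the iterates (2.3) satisfy:*

(i) *each $u^{(n)}$ has at most seven non-zero entries $u^{(n)}_\lambda$, and each index belongs to only finitely many supports;*

(ii) *$\|u^{(n)}\|\to\infty$;*

(iii) *$(Tu^{(n)})$ has no strongly convergent subsequence.*

The construction rests on the following mechanism. Once the first channel of an entry exceeds $2\theta\rho$, the second channel can change without affecting the penalty. It can thus become active without passing a threshold, and (3.4) has no analogue for it. We let the second channel drive the first one along an infinite path on which the functional is constant, and then tilt this path slightly.

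### 4.1 The operator and the data

We first make three reductions.

- Multiplying $u$, $g$ and $\rho$ by a common positive factor preserves the iteration. We may therefore assume $2\theta\rho=1$.
- It suffices to treat $M=2$. On additional channels we let $T$ act as $\frac12I$ into a separate orthogonal summand of $\mathcal H$, with zero data and zero initial values. These channels remain zero by Lemma 2.1(b).
- On $\mathbb R^2$ there is an orthogonal matrix $O$ with $\|x\|_1=\sqrt2\|Ox\|_\infty$. It transforms the case $q=1$ with parameters $(\theta,\rho)$ into the case $q=\infty$ with parameters $(\theta/2,\sqrt2\rho)$.

So let $\Lambda=\mathbb Z$, $M=2$, $q>1$, $2\theta\rho=1$ and $\theta\ge\theta_0$. Put $\sigma=1/(4\theta)\le1/8$. Then $\rho/2=\sigma$ and $p=\sigma\psi$, where $\psi(N)=1-(1-N)_+^2$.

Write $u_i=(x_i,w_i)$ and $N_i=\|u_i\|_q$. For a small number $t_0>0$, to be fixed last, set

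$$t_i=t_02^{-|i|},\qquad\varepsilon_i=t_i^{1/(2q')},\qquad s_i=\varepsilon_iw_i,\qquad\Sigma(s)=\sum_is_i.$$

We require $t_0\le1/4$ and $\sum_i\varepsilon_i^2\le1$, so that $\|s\|_2\le\|s\|_1\le\|w\|_2$. Define symmetric convolution operators by

$$\begin{aligned}(Bs)_i&=s_{i-2}+\tfrac32(s_{i-1}+s_i+s_{i+1})+s_{i+2},\\ (Ds)_i&=s_{i-3}+s_{i+3},\\ (Qs)_i&=\tfrac12s_{i-1}+\tfrac32s_i+\tfrac12s_{i+1}.\end{aligned}$$

They are chosen so that the kernel of $BD+Q$ equals $3/2$ at all offsets $-4,\dots,4$. With $d=x-Bs$ and an absolute constant $c\ge16$, put

$$L(x,s)=c\|d\|^2+c(\Sigma(s)-1)^2-2\langle d,Ds\rangle+\langle Qs,s\rangle-3\Sigma(s).$$

Its derivatives are

$$\begin{aligned}\tfrac12\partial_{x_i}L&=cd_i-(Ds)_i,\\ \tfrac12\partial_{s_i}L&=((BD+Q)s)_i-\tfrac32-((cB+D)d)_i+c(\Sigma(s)-1).\end{aligned} \tag{4.1}$$

Since $Q\ge\frac12I$ and $\|D\|\le2$, we have $W:=Q-D^2/c\ge\frac14I$. In $\mathcal H=\ell_2(\mathbb Z)\oplus\ell_2(\mathbb Z)\oplus\mathbb R$ define

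$$Tu=\sqrt\sigma\,\Big(\sqrt c\,(d-Ds/c),\ W^{1/2}s,\ \sqrt c\,\Sigma(s)\Big),\qquad g=\sqrt\sigma\,\Big(0,\ -W^{-1/2}t,\ \sqrt c\,\big(1+\tfrac3{2c}\big)\Big).$$

The operator $T$ is injective, and $\|T\|^2/\sigma$ is bounded in terms of $c$ alone. We choose $\theta_0$ so large that $\|T\|<1$. Expanding the squares gives $F=\sigma\mathcal E+\text{const}$, where

$$\mathcal E(u)=L(x,s)+2\langle t,s\rangle+\sum_i\psi(N_i)-\tfrac72.$$

### 4.2 Local coordinates

Fix $j\ge3$ and consider vectors $u$ supported in $\{j-3,\dots,j+3\}$. In this subsection and in the Appendix we count indices from $j$, so that the window is $\{-3,\dots,3\}$. We write $\tau$ for the value of the sequence $t$ at the center of the window. Its value at offset $i$ is then $2^{-i}\tau$. The symbol $t_0$ keeps its original meaning.

Let $e_i$ denote the unit vectors, and put

$$\alpha=x_{-3},\qquad\beta=x_3,\qquad\bar s=\alpha e_{-1}+(1-\alpha-\beta)e_0+\beta e_1,\qquad\bar x=B\bar s.$$

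Explicitly,

$$(\bar x_{-3},\dots,\bar x_3)=\Big(\alpha,\ 1+\tfrac\alpha2-\beta,\ \tfrac{3-\beta}2,\ \tfrac32,\ \tfrac{3-\alpha}2,\ 1+\tfrac\beta2-\alpha,\ \beta\Big). \tag{4.2}$$

Let $h=(y,z)=(x-\bar x,s-\bar s)$, so that $y_{\pm3}=0$, and let $|h|$ be its Euclidean norm. Then $(\alpha,\beta,h)\in\mathbb R^2\times\mathbb R^{12}$ are affine coordinates for $u$.

By (4.1), at $(\bar x,\bar s)$ we have $\nabla_xL=-2D\bar s$ and $\partial_{s_i}L=0$ for $|i|\le3$. Also $L(\bar x,\bar s)=\langle Q\bar s,\bar s\rangle-3$. Taylor's formula therefore gives

$$L(x,s)=-\tfrac32-2(\alpha+\beta)+2(\alpha^2+\beta^2)+\alpha\beta-2\beta y_{-2}-2\alpha y_2+L_2(h), \tag{4.3}$$

where

$$L_2(h)=c\big(\|y-Bz\|^2+\Sigma(z)^2\big)-2\langle y-Bz,Dz\rangle+\langle Qz,z\rangle.$$

The form multiplying $c$ is positive definite on $\mathbb R^{12}$. Indeed, if $Bz=y$, then $Bz$ is supported in $\{-2,\dots,2\}$. Looking at the outermost non-zero entries of $z$ shows that $z$ is supported at $0$. If also $\Sigma(z)=0$, then $h=0$. We can thus fix the absolute constant $c$ so that

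$$L_2(h)\ge200|h|^2. \tag{4.4}$$

The linear term satisfies

$$\langle t,s\rangle=\tau(1+\alpha-\beta/2)+\langle t,z\rangle,\qquad|\langle t,z\rangle|\le10\tau|h|. \tag{4.5}$$

Let $\mathcal V_j$ be the compact set of vectors supported in the window for which

$$0\le\alpha,\beta\le\tfrac34,\qquad N_{\pm3}\le\tfrac45,\qquad|h|\le\tfrac18.$$

**Lemma 4.2.** *If $t_0$ is sufficiently small, depending only on $q$, then no set $\mathcal V_j$ with $j\ge3$ contains a stationary point.*

The proof is given in the Appendix.

### 4.3 Trapping the iterates

We return to the original indices. Define

$$\Gamma_j=\{(Bs',s'):\ s'=(1-b)e_j+be_{j\pm1},\ 0\le b\le1/2\}.$$

For $0<r_0\le1/4$, let $\mathcal U_j$ consist of all $u$ such that $N_i\le r_0$ for $|i-j|\ge4$ and

$$\|x-x'\|_2+\|s-s'\|_1\le r_0\quad\text{for some }(x',s')\in\Gamma_j.$$

**Lemma 4.3.** *Choose first $r_0$ and then $t_0$ sufficiently small, depending only on $\sigma$ and $q$. Let $j\ge3$ and $u\in\mathcal U_j$, and suppose that the next iterate $u^+$ satisfies $\mathcal E(u^+)<t_3$. Then $j\ge4$, $u^+\in\mathcal V_j$, and $u^+\in\mathcal U_{j'}$ for some $j'$ with $|j'-j|\le1$.*

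*Proof.* By (4.1), the vector $f=u+T^*(g-Tu)$ has entries

$$f_i=\big(x_i'+\sigma(Ds')_i+O(r_0),\ \ w_i+O(\varepsilon_0)\big),$$

with absolute implied constants. For small $r_0$ and $t_0$ we draw three conclusions from Lemma 2.1.

- If $|i-j|\ge4$, then $x_i'=0$, $0\le(Ds')_i\le1/2$ and $|w_i|\le r_0$. Hence $\|f_i\|_{q'}<\sigma$ and $u_i^+=0$.
- If $|i-j|=3$, then $0\le x'_i\le1/2$ and $1/2\le(Ds')_i\le1$. The first component of $f_i$ lies in $[0,3/4]$, and so does that of $u_i^+$.
- If $|i-j|\le1$, then $x_i'\ge5/4$. Hence $\|f_i\|_q>1$ and $u_i^+=f_i$.

Thus $u^+$ is supported in the window around $j$. From now on $x,s,N_i,\alpha,\beta,h$ refer to $u^+$, and $\tau=t_j$. We have $0\le\alpha,\beta\le3/4$.

Consider $\sum_i\psi(N_i)$. The three central entries contribute $3$. By (4.2), the entries at offsets $-2$ and $2$ contribute at least $1-(\beta-y_{-2})^2$ and $1-(\alpha-y_2)^2$. The outer entries contribute $2\alpha-\alpha^2+X_-$ and $2\beta-\beta^2+X_+$, where

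$$X_-=\psi(N_{j-3})-\psi(\alpha)\ge0,\qquad X_+=\psi(N_{j+3})-\psi(\beta)\ge0.$$

Adding these contributions to (4.3) gives

$$\mathcal E(u^+)\ge\alpha\beta+L_2(h)-y_{-2}^2-y_2^2+X_-+X_++2\langle t,s\rangle.$$

By (4.5), $2\langle t,s\rangle\ge\frac54\tau-20\tau|h|\ge\tau-400\tau|h|^2$. Together with (4.4) and $\tau\le1/4$, this yields

$$t_3>\mathcal E(u^+)\ge t_j+\alpha\beta+|h|^2+X_-+X_+.$$

Hence $j\ge4$, and each of the last four terms is at most $t_0$. For small $t_0$ it follows that $|h|\le1/8$ and $\psi(N_{j\pm3})\le\psi(3/4)+t_0<\psi(4/5)$. Thus $u^+\in\mathcal V_j$.

Suppose that $\alpha\le\beta$. Then $\alpha\le\sqrt{t_0}$ and $N_{j-3}\le\psi(N_{j-3})\le2\alpha+t_0$. Moreover, $(x,s)$ is within $O(\sqrt{t_0})$ of $(Bs'',s'')$, where $s''=(1-\beta)e_j+\beta e_{j+1}$. For small $t_0$ we conclude that $u^+\in\mathcal U_j$ if $\beta\le1/2$, and $u^+\in\mathcal U_{j+1}$ otherwise. The case $\beta\le\alpha$ is symmetric. ∎

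*Proof of Theorem 4.1.* Fix $r_0$ and $t_0$ so that Lemmas 4.2 and 4.3 apply. Define $u^{(0)}$ by $s=e_5$ and $x=Be_5$. Then $u^{(0)}\in\mathcal U_5$ and $\mathcal E(u^{(0)})=2t_5<t_3$. By (2.8), Lemma 4.3 and induction, there are integers $j_n\ge4$ with

$$u^{(n)}\in\mathcal U_{j_n},\qquad u^{(n+1)}\in\mathcal V_{j_n}.$$

Suppose some value $j$ occurred infinitely often. Then the compact set $\mathcal V_j$ would contain a strong accumulation point. This point would be stationary by Lemma 2.2, contrary to Lemma 4.2. Hence $j_n\to\infty$, which proves (i).

The definition of $\mathcal U_j$ gives $s^{(n)}_{j_n}\ge1/4$. Thus $\|u^{(n)}\|\ge1/(4\varepsilon_{j_n})\to\infty$, which is (ii).

Finally, $s^{(n)}$ tends to zero componentwise while $\|s^{(n)}\|_2\ge1/4$. So it has no strongly convergent subsequence. The second component of $Tu^{(n)}$ is $\sqrt\sigma\,W^{1/2}s^{(n)}$, and $W$ is boundedly invertible. This proves (iii). ∎

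REMARK: The example needs $\theta\ge\theta_0\kappa_q$. We do not know whether multichannel divergence occurs for every $\theta>\kappa_q/4$.

## A Appendix

**Proof of Lemma 4.2**

Suppose that $u\in\mathcal V_j$ is stationary. We use the coordinates of Section 4.2 and put $\nu_i=(1-N_i)_+$. Stationarity provides $\xi_i=(\xi_i^1,\xi_i^2)\in\partial\|\cdot\|_q(u_i)$ with the following property. If we set

$$a_i=\nu_i\xi_i^1,\qquad b_i=\nu_i\xi_i^2/\varepsilon_i,\qquad|i|\le3,$$

and hold these numbers fixed, then the function

$$\tfrac12L(x,s)+\langle t,s\rangle+\langle a,x\rangle+\langle b,s\rangle \tag{A.1}$$

of the fourteen variables in the window has zero differential at $u$.

By (4.2), $x_i\ge1$ for $|i|\le1$, so $a_i=b_i=0$ there. Hence $\langle b,s\rangle=\langle b,z\rangle$ identically. At $u$ this quantity is nonnegative by Lemma 2.1(a). Also $x_{\pm2}\ge1/8$, so $0\le a_{\pm2}\le(1-x_{\pm2})_+$. In particular,

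$$0\le a_{-2}\le\beta+|h|,\qquad0\le a_2\le\alpha+|h|. \tag{A.2}$$

Put $\mu_-=1-\alpha-a_{-3}\ge0$ and $\mu_+=1-\beta-a_3\ge0$. Differentiating (A.1) with respect to $\alpha$ and $\beta$, using (4.2), (4.3) and (4.5), gives

$$(\alpha-a_2)+\tfrac12(\beta+a_{-2})+\tau=y_2+\mu_-, \tag{A.3}$$

$$(\beta-a_{-2})+\tfrac12(\alpha+a_2)-\tfrac\tau2=y_{-2}+\mu_+. \tag{A.4}$$

Differentiating in the direction $h$ gives

$$L_2(h)+(a_{-2}-\beta)y_{-2}+(a_2-\alpha)y_2+\langle b,z\rangle+\langle t,z\rangle=0.$$

By (4.4) and (4.5), it follows that

$$200|h|\le|\alpha-a_2|+|\beta-a_{-2}|+10\tau. \tag{A.5}$$

The derivatives with respect to $z_i$ show that $|b_i|\le C(|h|+\tau)$ with an absolute constant $C$. For small $t_0$ we therefore have $\varepsilon_i|b_i|\le(|h|+\tau)/100$.

If $x_i>0$, then $\xi_i^1\ge0$ and $\|\xi_i\|_{q'}=1$, so $\xi_i^1\ge1-|\xi_i^2|$. Hence $a_i\ge1-N_i-\varepsilon_i|b_i|$, that is,

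$$1-x_i-a_i\le N_i-x_i+\varepsilon_i|b_i|. \tag{A.6}$$

If moreover $i=\pm3$, then $|w_i|\le1$ and $\nu_i\ge1/5$. From $N_i=\xi_i^1x_i+\xi_i^2w_i$ we get $N_i-x_i\le|\xi_i^2|\le5\varepsilon_i|b_i|$. Consequently

$$\mu_-\le\frac{|h|+\tau}{16}\ \text{ if }\alpha>0,\qquad\mu_+\le\frac{|h|+\tau}{16}\ \text{ if }\beta>0. \tag{A.7}$$

*The case $\alpha>0$.* By (A.2), $|\alpha-a_2|\le\alpha-a_2+2|h|$ and $|\beta-a_{-2}|\le\beta+a_{-2}$. Thus (A.3) and (A.7) give

$$|\alpha-a_2|+\tfrac12|\beta-a_{-2}|+\tau\le4|h|+\tfrac\tau2.$$

It follows that $|\alpha-a_2|+|\beta-a_{-2}|+\tau\le8|h|$. Now (A.5) gives $200|h|\le80|h|$. So $h=0$ and $\tau\le0$, a contradiction.

*The case $\alpha=0$.* Here $0\le a_2\le|h|$, and we claim that

$$\tfrac\tau2-2|h|\le\beta-a_{-2}\le\tau+2|h|.$$

The lower bound follows from (A.4) and $\mu_+\ge0$. The upper bound follows from (A.4) and (A.7) if $\beta>0$, and from $a_{-2}\ge0$ if $\beta=0$.

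Inserting these bounds into (A.5) gives $200|h|\le3|h|+11\tau$. Hence $|h|\le\tau/16$ and $\beta-a_{-2}\ge3\tau/8$. Since $1-x_{-2}=\beta-y_{-2}$, inequality (A.6) now yields

$$N_{-2}-x_{-2}\ge\beta-a_{-2}-|h|-\varepsilon_{-2}|b_{-2}|\ge\tau/4. \tag{A.8}$$

On the other hand, $s_{-2}=z_{-2}$ and $\varepsilon_{-2}=(4\tau)^{1/(2q')}$. Therefore $|w_{-2}|\le\tau^{1-1/(2q')}$, while $x_{-2}\ge1/8$. If $q=\infty$, this gives $N_{-2}=x_{-2}$ for small $t_0$. If $1<q<\infty$, the inequality $(1+v)^{1/q}\le1+v$ for $v\ge0$ gives

$$N_{-2}-x_{-2}\le x_{-2}^{1-q}|w_{-2}|^q\le8^{q-1}\tau^{(q+1)/2}.$$

Since $\tau\le t_0$ and $q>1$, both cases contradict (A.8) for small $t_0$, uniformly in $j$. ∎
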